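# Edge Marginals Determine the Bias of Node-Edge Causal Learning on Every Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A Node-Edge model for supervised causal learning predicts a probability for each edge and samples the edges independently. Zhang et al. (2025) proved that, on star-shaped Markov equivalence classes, the worst-case probability that a perfectly trained model leaves the true class has supremum $1-2/e$. We characterize this error for every equivalence class and every distribution on it. The success probability is $\exp(-\Theta(\Lambda))$, where $\Lambda$ is an explicit function of the predicted matrix and the constants are absolute. In the worst case over distributions it is $\exp(-\Theta(W))$, where $W$ is the largest number of non-isolated edges in the disagreement graph of two members. On trees of large diameter $D$, the worst-case error is exactly $1-(D+1)2^{-D}$, unless three vertices are pairwise at distance $D$. In that case we find the order of the correction.

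## 1 Introduction

Supervised Causal Learning (SCL) trains a network on simulated pairs of data and causal graphs. In the Node-Edge architecture, the network outputs a matrix $A$, where $A_{uv}$ estimates the probability of $u\to v$. A graph is then sampled edge by edge. Observational data generally identify only a Markov equivalence class (MEC), so we count the sample as correct if it is any member of the true class.

Zhang et al. (2025) showed that exact marginals do not ensure correctness. For example, if the two directed chains on $X-T-Y$ are equally likely, the sample is $X\to T\leftarrow Y$ with probability $1/4$. Their Proposition 3.1 solves the worst case for all stars and obtains the supremum $1-2/e\approx0.2642$.

Larger errors are easy to produce, for instance with disjoint copies of a star. The harder question is how large the error is for a *given* class and distribution. Many invalid patterns may share an edge, so counting them can greatly overstate their effect. Moreover, the most likely orientation may contain cycles, so it is not clear that any member receives much probability.

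We answer the question with three results.

1. For every MEC and distribution, we determine both the error and the logarithm of the success probability up to absolute constant factors (Theorem 3.1).
2. We identify the combinatorial parameter that controls the worst case on each MEC. This tells exactly which sequences of classes have worst-case error tending to one (Theorem 3.2).
3. We extend the calculation for stars to trees, with an exact formula for large diameter outside one explicit family (Theorem 3.3).

## 2 Background and Related Work

An MEC $\mathcal M$ consists of all DAGs with a given skeleton and given v-structures (Verma and Pearl, 1990). An edge is *compelled* if all members orient it alike, and *reversible* otherwise. Let $H$ be the undirected graph of reversible edges. We use three facts from Andersson et al. (1997); see also Hauser and Bühlmann (2012, Propositions 15–16 and Theorem 18).

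* $H$ is chordal.
* The members of $\mathcal M$ correspond exactly to the acyclic orientations of $H$ without v-structures.
* The two endpoints of a reversible edge have the same compelled parents.

An oriented edge is an *arc*. A *conflict* is a set of arcs on $H$ forming a v-structure or a directed triangle. A shortest directed cycle in a chordal graph is a triangle. Hence an orientation of $H$ gives a member exactly when it contains no conflict. We write $f\sim e$ for distinct edges sharing an endpoint. Logarithms are natural.

### 2.1 Related Work

AVICI (Lorch et al., 2022) is the standard Node-Edge model. Montagna et al. (2024) study how identifiability limits SCL. Dhir et al. (2025) observe that sampling from edge marginals does not reproduce the posterior, and they propose a decoder with dependent edges. Thompson et al. (2026) also build acyclicity into the decoder. To our knowledge, the star calculation of Zhang et al. (2025) is the strongest earlier result on the probability of leaving the class.

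Our proofs use the inequalities of Harris (1960) and Suen (in the form of Janson, 1998), and the Sauer–Shelah lemma (Sauer, 1972). Pivoting with costs charged to triangles comes from Ailon et al. (2008). Selecting a pivot by its ratio of cost to budget follows van Zuylen and Williamson (2009). We adapt these ideas to an unbounded logarithmic cost. Clique decompositions of MECs are used for counting by Wienöbst et al. (2023); our decomposition is instead defined by the marginals.

## 3 Limitations of the Node-Edge Architecture on General Classes

Let $Q$ be a distribution on $\mathcal M$, and put $A_{uv}=Q(u\to v)$. Every $Q$ can occur as a posterior: fix a Gaussian law faithful to the class, draw a member from $Q$, and parametrize that member to produce the fixed law. The matrix $A$ then minimizes the cross-entropy loss at every sample size.

As in the proof of Zhang et al., let $M(Q)$ orient the skeleton edges independently according to $A$. Define the success probability and its worst case by
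$$S(Q)=P_{G\sim M(Q)}(G\in\mathcal M),\qquad S^*(\mathcal M)=\min_Q S(Q).$$
For an edge $e=uv$, set
$$\nu_e=A_{uv}A_{vu},\qquad \ell_e=\sum_{w\ne u,v}\big[A_{wu}(1-A_{wv})+A_{wv}(1-A_{wu})\big].$$
Here $\nu_e$ is the variance of the direction of $e$. The number $\ell_e$ is the expected number of other vertices sampled as a parent of exactly one endpoint. It measures how far $e$ is from being covered in the sense of Chickering (1995). Finally, put
$$\Lambda=\sum_e\nu_e\min\{1,\ell_e\}.$$
On $d$ variables, this takes $O(d^3)$ operations to compute from $A$.

**Theorem 3.1 (Every Class and Distribution).** *For every MEC and every distribution $Q$ on it,*
$$\exp(-92\Lambda)\le S(Q)\le\exp(-\Lambda/50).$$
*In particular, the error $1-S(Q)$ is $\Theta(\min\{1,\Lambda\})$.*

Appendix A3 gives the proof. For a star with $n$ leaves and a uniformly chosen leaf as the source, $\Lambda=(1-1/n)^2$. This bounded value is why the error in that example stays away from one.

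For two members $G,G'$, let $\Delta(G,G')$ be the graph of edges that they orient differently. An edge of this graph is *isolated* if it meets no other edge of it. Let $W=W(\mathcal M)$ be the largest number of non-isolated edges in any $\Delta(G,G')$.

**Theorem 3.2 (Worst Case on Every Class).** *For every MEC,*
$$2^{-65W}\le S^*(\mathcal M)\le(3/4)^{W/3}.$$
*A uniform distribution on two members suffices for the upper bound.*

Appendix A4 gives the proof. The worst-case error therefore vanishes exactly when $W=0$. It exceeds $1-2/e$ whenever $W\ge4$, and it tends to one along a sequence of classes exactly when $W\to\infty$.

Isolated edges must be excluded. If $H$ consists of $n$ triangles sharing a vertex, the class has at least $2^n$ members, and two members can differ on $n$ edges. However, in any member the parents of the common vertex lie in one triangle. Thus $W\le6$, and the success probability stays bounded away from zero.

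**Theorem 3.3 (Trees).** *Suppose the reversible edges form a tree of diameter $D$. Then*
$$2^{-D}\le S^*(\mathcal M)\le(D+1)2^{-D}.$$
*There is an absolute constant $D_0$ such that the following hold for $D\ge D_0$.*

1. *If no three vertices are pairwise at distance $D$, then $S^*(\mathcal M)=(D+1)2^{-D}$. This includes every tree with $D$ odd.*
2. *Otherwise, $S^*(\mathcal M)=\big(1-\Theta(D^{-2})\big)(D+1)2^{-D}$, with positive absolute constants.*

Appendix A5 gives the proof. The bounds do not depend on the number of vertices or their degrees. For forests, $S^*$ is the product of its values on the components.

**Remark.** One can also sample the two entries $uv$ and $vu$ independently. The resulting success probability $S_{\rm ent}(Q)$ is at most $S(Q)$, so all our lower bounds on the error still apply. Appendix A3 also proves
$$\exp(-46V)\le S_{\rm ent}(Q)\le\exp(-2V),\qquad V=\sum_e\nu_e. \tag{1}$$

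## 4 The Rounding Method

### 4.1 Overall Workflow

To bound $S(Q)$ from below, we first orient each edge by majority vote. We then repair the cycles at a controlled cost, which yields one member $G^*$. Finally, we collect the probability of members near $G^*$. The three propositions below are proved in Appendix A2.

### 4.2 Majority Blocks

Let $Z$ orient each edge of $H$ in its more probable direction, with all ties resolved according to one fixed member. Call the strongly connected components of $Z$ *blocks*. Each block has one vertex or at least three.

**Proposition 4.1.** *Every block is a clique. Reorienting the edges inside each block by an arbitrary linear order turns $Z$ into a member of $\mathcal M$. Every edge of $H$ with an endpoint in a non-singleton block has $\ell_e\ge1/4$.*

### 4.3 Ordering a Block

For $e=uv$, write $p_e=\min\{A_{uv},A_{vu}\}$. Call $e$ *balanced* if $p_e\ge1/5$.

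**Proposition 4.2.** *A clique with $N$ balanced edges has a linear order $\prec$ such that*
$$\prod_{i\prec j:\ A_{ij}\le1/2}A_{ij}\ge25^{-N}.$$

### 4.4 From One Member to the Class

Let $G^*$ be any member obtained by ordering the blocks. Let $\rho(G^*)$ be the product of $A_a$ over its arcs $a$ that lie inside blocks and have $A_a\le1/2$.

**Proposition 4.3.** $S(Q)\ge2^{-16\Lambda}\rho(G^*)$.

## 5 Conclusion

The bias of independent edge sampling is governed by $\Lambda$ for a given distribution and by $W$ in the worst case. These results concern sampling from exact marginals, and do not cover decoders that use the marginals in other ways.

Several questions remain. We have not optimized the constants in Theorems 3.1 and 3.2 or computed $D_0$. We also do not know whether the path minimizes $S^*$ among all classes with a given number of reversible edges.

## A1 Definitions and Basic Identities

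Put $t(x,y)=x(1-y)+y(1-x)$. Compelled edges have $\nu_e=0$. A common compelled parent contributes $t(1,1)=0=t(0,0)$ to $\ell_e$. By Section 2, deleting the compelled edges therefore changes none of $S$, $\Lambda$ and $W$. From now on the skeleton is $H$, and $A_{uv}=0$ on non-edges.

For a set $c$ of arcs, let $\pi(c)=\prod_{a\in c}A_a$. Considering each third vertex separately gives
$$\ell_e=\sum_{a\text{ orienting }e}\ \sum_{\text{conflicts }c\ni a}\pi(c\setminus a). \tag{2}$$
For $x,y\in[0,1]$ we have
$$t(x,y)=x(1-x)+y(1-y)+(x-y)^2,\qquad t(x,y)\ge\min\{x,1-x\}. \tag{3}$$
Consequently,
$$\ell_e\ge\sum_{f\sim e}\nu_f,\qquad \ell_e\ge p_f\quad\text{for all }f\sim e. \tag{4}$$
Write $\mu_u=\sum_{e\ni u}\nu_e$. We often use $p_e\le2\nu_e$, and $1-p\ge4^{-p}$ for $0\le p\le1/2$.

## A2 Proofs for the Rounding Method

### A2.1 Proof of Proposition 4.1

Any two arcs of $Z$ occur together in some member. Indeed, either their probabilities sum to more than one, or both are ties and lie in the member used to resolve ties. In particular, $Z$ has no v-structure.

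**Blocks are cliques.** Suppose a block $B$ contains nonadjacent vertices $u_1,u_2$. Let $K$ be an inclusion-minimal set of other vertices separating them in $H[B]$. Let $C_i$ be the component of $u_i$ in $H[B]-K$. By minimality, each vertex of $K$ has neighbors in both $C_1$ and $C_2$.

Strong connectivity gives arcs $c_i\to s_i$ of $Z$ with $c_i\in C_i$ and $s_i\in K$, for $i=1,2$. Take a member $G$ containing both arcs. Prepend $c_2$ to a shortest path from $s_2$ to $c_1$ in $H[C_1\cup\{s_2\}]$. The resulting path is induced and begins with $c_2\to s_2$. Since $G$ has no v-structure, it directs the whole path from $c_2$ to $c_1$. Symmetrically, $G$ has a directed path from $c_1$ to $c_2$. This contradicts acyclicity.

**Any orders are valid.** Suppose $y\to u$ in $Z$, with $y\notin B$ and $u\in B$. If $u'\in B$ and $u'\to u$, then $y$ and $u'$ are adjacent. The direction must be $y\to u'$, since otherwise $y$ would belong to $B$. Repeating this along directed paths into $u$ shows that $y$ is a parent of all of $B$.

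The outside parents of $B$ are pairwise adjacent, so together with $B$ they form a clique. Reordering the blocks thus creates no v-structure. The result is acyclic because each block is linearly ordered and the arcs between strong components lie on no cycle of components.

**The bound on $\ell_e$.** Let $u$ be an endpoint of $e$ in a non-singleton block. This block is a strong tournament, so some arc goes from an out-neighbor of $u$ to an in-neighbor of $u$. Hence $u$ lies on a directed triangle of $Z$.

Every member reverses an arc of this triangle, so its three $p$-values sum to at least one. Each is at most $1/2$, so two of its edges $f_1,f_2$ have $p$-value at least $1/4$. One of them, say $f_1$, contains $u$. Either $e\sim f_1$ or $e=f_1\sim f_2$. Now apply (4). ∎

### A2.2 Proof of Proposition 4.2

Members order a clique linearly, so $A_{ik}\le A_{ij}+A_{jk}$ within it. For a pivot $k$ and a threshold $\theta\in[2/5,3/5]$, split the other vertices into
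$$L=\{i:A_{ik}>\theta\},\qquad R=\{j:A_{jk}\le\theta\}.$$
Placing $L\prec k\prec R$ *decides* the edges at $k$ and those between $L$ and $R$. Let $n(k,\theta)$ count the decided balanced edges. Let $s(k,\theta)$ be the sum of $\log(1/A_a)$ over decided arcs with $A_a<1/5$. Arcs at the pivot have probability at least $2/5$, so they do not contribute to $s$.

Call $(i,j,k)$ *dangerous* if $A_{ij}<1/5$ and $A_{jk}\le\theta<A_{ik}$ for some admissible $\theta$. In this case
$$0<A_{ik}-A_{jk}\le A_{ij}<1/5,$$
so $ik$ and $jk$ are balanced. Thus $ij$ is the only unbalanced edge of the triple, and each three-element set supports at most one dangerous triple.

Draw $\theta$ uniformly. A dangerous triple contributes at most $5A_{ij}\log(1/A_{ij})\le\log5$ to $\sum_k\mathbb E\,s(k,\theta)$. Since $A_{ki}<A_{kj}$, for every $\theta$ at least one of the following holds.

* $A_{ki}\le\theta$. Then pivot $i$ puts $j$ in $L$ and $k$ in $R$, deciding $jk$.
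* $A_{kj}>\theta$. Then pivot $j$ puts $k$ in $L$ and $i$ in $R$, deciding $ik$.

A pivot and a decided edge not containing it determine the three-element set, so these contributions to $n$ are distinct. Hence
$$\sum_k\mathbb E\,s(k,\theta)\le\log5\,\sum_k\mathbb E\,n(k,\theta).$$
Some $(k,\theta)$ therefore has $s\le n\log5$. Each decided arc with probability in $[1/5,1/2]$ is balanced and costs at most a further $\log5$. The total logarithmic cost of this step is at most $2n\log5$. Recursing on $L$ and $R$ decides each edge exactly once and proves the claim. ∎

### A2.3 Proof of Proposition 4.3

Assume $\rho(G^*)>0$. Let $F=\{e:\ell_e<1/4\}$. By Proposition 4.1, the endpoints of edges in $F$ are singleton blocks. So $G^*$ agrees with $Z$ on $F$ and on every edge adjacent to an edge of $F$.

Let $\mathcal E$ be the event that the sample agrees with $G^*$ outside $F$. An arc of $G^*$ on an edge $e\notin F$ is either counted in $\rho(G^*)$ or has probability
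$$1-p_e\ge2^{-4\nu_e}\ge2^{-16\nu_e\min\{1,\ell_e\}}.$$
Therefore
$$P(\mathcal E)\ge\rho(G^*)\,2^{-16\sum_{e\notin F}\nu_e\min\{1,\ell_e\}}. \tag{5}$$

Condition on $\mathcal E$. For each conflict $c$ that remains possible, let $c'=c\setminus G^*$. This is a nonempty set of arcs on $F$, all opposite to $Z$, so $\pi(c')\le1/2$. The at most two other arcs of $c$ belong to $Z$ and have probability at least $1/2$. Choose $a\in c'$, on an edge $e$. Then
$$\pi(c')\le4A_a\,\pi(c\setminus a)\le8\nu_e\,\pi(c\setminus a).$$
By (2), $\sum_c\pi(c')\le8\sum_{e\in F}\nu_e\ell_e$.

The event that $c'$ is not fully present is decreasing in the independent indicators of disagreement with $Z$. Harris's inequality states that decreasing events under a product measure are positively correlated. Thus
$$P(\text{no conflict}\mid\mathcal E)\ge\prod_c\big(1-\pi(c')\big)\ge2^{-16\sum_{e\in F}\nu_e\ell_e}.$$
Multiplying by (5) finishes the proof. ∎

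## A3 Proof and Discussion for Theorem 3.1

**Lower bound.** A balanced edge inside a block has $\nu_e\ge4/25$ and $\ell_e\ge1/4$. The number $N$ of such edges is therefore at most $25\Lambda$. Order every block by Proposition 4.2. Proposition 4.3 gives
$$-\log S(Q)\le(16\log2+50\log5)\Lambda\le92\Lambda.$$

**Upper bound.** We use Suen's inequality in the following form (Janson, 1998). Let finitely many events $E_c$ have a dependency graph, meaning that disjoint subfamilies with no edge between them are independent. Put
$$\lambda=\sum_cP(E_c),\qquad \Gamma=\sum_{\{c,c'\}\text{ adjacent}}P(E_c\cap E_{c'}),\qquad \delta=\max_c\sum_{c'\text{ adjacent to }c}P(E_{c'}).$$
Then the probability that no event occurs is at most $\exp(-\lambda+\Gamma e^{2\delta})$.

We apply this to a thinned family of conflicts. Discard arcs of probability zero and conflicts containing them. Put $\alpha_e=\nu_e/\max\{1,\ell_e\}$, and write $e(a)$ for the edge of an arc $a$. Define
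$$y_c=\frac1{25}\sum_{a\in c}\alpha_{e(a)}\,\pi(c\setminus a).$$
Since $\alpha_{e(a)}\le A_a$, we have $y_c\le\pi(c)$. Let $E_c$ be the event that the sample contains $c$ and an independent coin of bias $y_c/\pi(c)$ succeeds. Then $P(E_c)=y_c$, and (2) gives $\lambda=\Lambda/25$.

By (4) and $\nu_e\le1/4$, every vertex $u$ satisfies
$$\sum_{e\ni u}\alpha_e\le\frac{\mu_u}{\max\{1,\mu_u-1/4\}}\le\frac54.$$
For an arc $b$ on an edge $f$, consider the load $L_b=\sum_{c\ni b}y_c$. The terms with $a=b$ total at most $\alpha_f\ell_f/25\le A_b/25$. For each $e\sim f$, at most one conflict contains both $b$ and an arc $a$ on $e$, and it has $\pi(c\setminus a)\le A_b$. Hence
$$L_b\le\tfrac1{25}\big(1+\tfrac54+\tfrac54\big)A_b=0.14A_b.$$

Join two conflicts when they use a common edge. This is a dependency graph with $\delta\le0.42$. Two adjacent conflicts that can occur together share exactly one arc $b$, and then $P(E_c\cap E_{c'})=y_cy_{c'}/A_b$. Therefore
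$$\Gamma\le\frac12\sum_b\frac{L_b^2}{A_b}\le0.07\sum_bL_b\le0.21\lambda.$$
A correct sample avoids all $E_c$, and $0.21e^{0.84}<1/2$. So $S(Q)\le\exp(-\lambda/2)=\exp(-\Lambda/50)$. ∎

**Discussion.** If opposite entries are sampled independently, a member $G$ has probability $\pi(G)^2$. Hence $S_{\rm ent}\le S$. Each edge must receive exactly one direction, so $S_{\rm ent}\le\prod_e(1-2\nu_e)\le e^{-2V}$. The member $G^*$ used above has $\pi(G^*)\ge25^{-N}16^{-V}$, and $N\le25V/4$. Squaring gives the lower bound in (1).

## A4 Proof of Theorem 3.2

**Lemma A4.1.** *For every $Q$, we have $\Lambda\le4W$.*

*Proof.* Draw $G,G'$ independently from $Q$, and let $\Delta=\Delta(G,G')$. Let $\kappa\le W$ be the expected number of its non-isolated edges. Let $X_u$ be the degree of $u$ in $\Delta$, and put $k_u=\mathbb E(X_u-1)_+$. Let $Y_e$ count the edges $f\sim e$ in $\Delta$. For $\nu_e>0$, put $\varepsilon_e=P(Y_e\ge1\mid e\in\Delta)$. Since $P(e\in\Delta)=2\nu_e$,
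$$\kappa=2\sum_e\nu_e\varepsilon_e,\qquad \sum_uk_u\le2\kappa,\qquad 2\mu_u=\mathbb EX_u\le1+k_u. \tag{6}$$

Fix $e=uv$ with $\nu_e>0$, and let $Q_+,Q_-$ be $Q$ conditioned on its two directions. Independent draws from $Q_+$ and $Q_-$ differ on an edge adjacent to $e$ with probability $\varepsilon_e$. Two draws from the same conditional law do so with probability at most $2\varepsilon_e$, as we see by comparing both with a draw from the other law. Thus $P(Y_e\ge1)\le2\varepsilon_e$. We claim that
$$\min\{1,\ell_e\}\le4\varepsilon_e+\min\{1,k_u\}+\min\{1,k_v\}. \tag{7}$$

Suppose first that $|A_{wu}-A_{wv}|\ge1/2$ for some $w\ne u,v$. Then $w$ is a parent of exactly one of $u,v$ with probability at least $1/2$ under $Q$, and hence under $Q_+$ or $Q_-$. In such a member, the edges adjacent to $e$ force its direction, because reversing $e$ creates a conflict. So $\varepsilon_e\ge1/2$, and (7) holds.

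Otherwise, each term of $\ell_e$ satisfies $t(x,y)\ge|x-y|\ge2(x-y)^2$. By (3), $\ell_e\le2\sum_{f\sim e}\nu_f=\mathbb EY_e$. Also,
$$Y_e\le2\cdot\mathbf 1_{Y_e\ge1}+(X_u-1)_++(X_v-1)_+.$$
Taking expectations gives $\ell_e\le4\varepsilon_e+k_u+k_v$, which implies (7).

By (6), $\mu_u\min\{1,k_u\}\le k_u$. Multiplying (7) by $\nu_e$ and summing gives $\Lambda\le2\kappa+\sum_uk_u\le4\kappa$. ∎

**Lower bound.** Let $b$ be the number of edges inside blocks. Ordering all blocks and then reversing all these orders gives two members that differ on $b$ non-isolated edges. So $b\le W$.

Now order the blocks according to a draw from $Q$. The expected sum of $-\log A_a$ over the $b$ internal arcs is a sum of $b$ binary entropies, and is at most $b\log2$. Some choice therefore has $\rho(G^*)\ge2^{-W}$. Proposition 4.3 and Lemma A4.1 give $S(Q)\ge2^{-65W}$.

**Upper bound.** Let $Q$ be uniform on two members attaining $W$, with disagreement graph $\Delta$. The edges of $\Delta$ are oriented by fair coins, and all other edges are fixed. For a vertex set $U$, let $w(U)$ count the non-isolated edges of $\Delta[U]$. We show by induction that the sample has no conflict inside $U$ with probability at most $(3/4)^{w(U)/3}$.

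Assume $w(U)>0$. If $\Delta[U]$ has a vertex of degree at least three, let $u$ be one. Otherwise, choose a degree-two vertex $u$ on a cycle or next to an end of a path. Let $j$ be its degree, and let $i$ count the edges that become isolated when $u$ is deleted. Then $i\le j$, and $i\le1$ when $j=2$.

Condition on the orientation of $H[U\setminus\{u\}]$. Any two edges $uv,uv'$ of $\Delta[U]$ have a forbidden joint orientation. It is a v-structure if $v,v'$ are nonadjacent, and a directed triangle otherwise. By the Sauer–Shelah lemma, a subset of $\{0,1\}^j$ that misses a pattern on every pair of coordinates has at most $j+1$ elements. The conditional probability of avoiding a conflict at $u$ is therefore at most
$$(j+1)2^{-j}\le(3/4)^{(j+i)/3}.$$
For $j=2$ this uses $i\le1$. For $j\ge3$ it follows from $(j+1)2^{-j}\le(3/4)^{2j/3}$. Since $w(U\setminus\{u\})=w(U)-j-i$, the induction is complete. ∎

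## A5 Proof and Discussion for Theorem 3.3

A member orients the tree away from a root, so we regard $Q$ as a distribution on vertices. Give mass $1/2$ to each end of a longest path. Exactly $D+1$ of the $2^D$ equally likely samples are members, so $S^*\le(D+1)2^{-D}$.

For a general $Q$, choose a vertex $o$ minimizing the expected distance $\mu$ to the root. By minimality, the side of each edge $e$ away from $o$ has mass at most $1/2$. That mass is therefore $p_e$, and $\mu=\sum_ep_e$. Comparison with the center of the tree, or with the two ends of its central edge, gives $\mu\le D/2$. The member rooted at $o$ now yields
$$S(Q)\ge\prod_e(1-p_e)\ge4^{-\mu}\ge2^{-D}. \tag{8}$$

For the finer lower bounds, assume that $D$ is sufficiently large and $S(Q)\le(D+1)2^{-D}$. All implied constants are absolute.

**Step 1: A nearly longest path.** Put $\varphi(p)=p\log4+\log(1-p)$. This function is strictly concave and vanishes at $0$ and $1/2$. By (8),
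$$(D-2\mu)\log2+\sum_e\varphi(p_e)\le\log(D+1). \tag{9}$$
Let $\Pi=\{e:p_e>0.45\}$. Since $p_e$ is nonincreasing away from $o$, these edges, if any, form a subtree through $o$. It is a path, because three disjoint branches cannot each have mass above $0.45$.

Concavity and (9) show that $D-2\mu$, $\sum_{e\notin\Pi}p_e$ and $\sum_{e\in\Pi}(1-2p_e)$ are all $O(\log D)$. Write $k=|\Pi|$ and $g=D-k\ge0$. Since $2\mu\le k+2\sum_{e\notin\Pi}p_e$, we have $g=O(\log D)$.

Label the vertices of $\Pi$ by $0,\dots,k$. Let $m_j$ and $h_j$ be the mass and height of the subtree hanging at $j$, including $j$ itself. For $1\le i\le k$, put
$$x_i=2(m_0+\dots+m_{i-1})-1.$$
The arc $i-1\to i$ has probability $(1+x_i)/2$. The $x_i$ are nondecreasing, $|x_i|<0.1$, and $\sum_i|x_i|=O(\log D)$. In particular, $\sum_{0<j<k}m_j<0.1$.

Let $r=\lfloor k/4\rfloor$ and $n_j=\min\{j,k-j\}$. Define
$$\xi=\max\{-x_{r+1},x_{k-r}\}\ge0,\qquad U=\sum_{n_j\le r}n_jm_j,\qquad I=\sum_{n_j>r}n_jm_j.$$
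Either the first $r+1$ values $x_i$ are at most $-\xi$, or the last $r+1$ are at least $\xi$. Hence $k\xi=O(\log D)$. Also, $\sum_{n_j>r}m_j\le\xi$. Let $m_*=m_{k/2}$ for even $k$, and $m_*=0$ otherwise. Then $m_*\le\xi$.

**Step 2: Roots on the path.** Put $\theta_i=\operatorname{artanh}x_i$ and $\psi_j=\sum_{i>j}\theta_i-\sum_{i\le j}\theta_i$. Let $\bar\psi$ be the mean of $\psi_0,\dots,\psi_k$, and set
$$J=\log\Big(\frac1{k+1}\sum_je^{\psi_j-\bar\psi}\Big).$$
Count only the members rooted on $\Pi$, and use $1\pm x_i=\sqrt{1-x_i^2}\,e^{\pm\theta_i}$. This gives
$$\log\frac{2^DS(Q)}{D+1}\ge g\log2-\frac g{k+1}+\bar\psi+J+\frac12\sum_i\log(1-x_i^2)+\sum_{e\notin\Pi}\log(1-p_e). \tag{10}$$

Summation by parts and $\theta_{j+1}-\theta_j\ge2m_j$ give
$$\bar\psi=\sum_{j=1}^{k-1}\frac{j(k-j)}{k+1}(\theta_{j+1}-\theta_j)\ge1.4U+I-\frac{m_*}2. \tag{11}$$
Indeed, $2j(k-j)/(k+1)$ is at least $1.4n_j$ when $n_j\le r$. It is at least $n_j$ whenever $j\ne k/2$, and at least $n_j-1/2$ when $j=k/2$.

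Telescoping $x_{j+1}-x_j=2m_j$ outward from the indices $r+1$ and $k-r$ gives $\sum_i(|x_i|-\xi)_+\le2U$. Since $x_i^2\le\xi^2+0.2(|x_i|-\xi)_+$,
$$-\frac12\sum_i\log(1-x_i^2)\le0.51\sum_ix_i^2\le k\xi^2+0.21U. \tag{12}$$

On $r+1$ consecutive steps, the increments $\psi_j-\psi_{j-1}=-2\theta_j$ have one sign and magnitude at least $2\xi$. So the mean of $|\psi_j-\bar\psi|$ is at least $c_1k\xi$, for an absolute $c_1>0$. The function $\chi(y)=e^{-y}-1+y$ is convex and increasing for $y\ge0$, and $e^y\ge1+y+\chi(|y|)$ for all real $y$. Jensen's inequality gives
$$J\ge\log\big(1+\chi(c_1k\xi)\big)\ge c_2\min\{1,(k\xi)^2\}, \tag{13}$$
with an absolute $c_2>0$.

**Step 3: Edges off the path.** At each depth of the subtree at $j$, the $p$-values sum to at most $m_j$. For $0<j<k$, this subtree contributes at most $h_j(m_j+m_j^2)$ to $-\sum_{e\notin\Pi}\log(1-p_e)$. For $j\in\{0,k\}$ it contributes at most $1.33h_jm_j$, because $-\log(1-p)\le1.33p$ on $[0,0.45]$.

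The diameter imposes $h_0+h_k\le g$, and
$$h_j\le n_j+g-h_k\quad(0<j\le k/2),\qquad h_j\le n_j+g-h_0\quad(k/2<j<k).$$
The total contribution is therefore at most $\sum_jn_j(m_j+m_j^2)+1.33R$, where
$$R=m_0h_0+m_kh_k+(g-h_k)\sum_{0<j\le k/2}m_j+(g-h_0)\sum_{k/2<j<k}m_j.$$
This is affine in $(h_0,h_k)$. At $(0,0)$ it is at most $0.1g$. At $(g,0)$ and $(0,g)$ it equals $g\sum_{j\le k/2}m_j$ and $g\sum_{j>k/2}m_j$, each at most $g(1+\xi)/2$. Hence $1.33R\le0.67g$ for large $D$, and
$$-\sum_{e\notin\Pi}\log(1-p_e)\le1.1U+I+k\xi^2+0.67g. \tag{14}$$

**Step 4: Combining the bounds.** Since $k\xi=O(\log D)$, the term $2k\xi^2$ is at most half the right side of (13) for large $D$. Substituting (11)–(14) into (10) yields
$$\log\frac{2^DS(Q)}{D+1}\ge0.02g+\frac{c_2}2\min\{1,(k\xi)^2\}-\frac{m_*}2. \tag{15}$$

* If $g\ge1$, the right side is positive, because $m_*=O(\log D/D)$.
* If $g=0$ and $D$ is odd, it is nonnegative, because $m_*=0$.
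* Suppose $g=0$, $D$ is even, and no three vertices are pairwise at distance $D$. Then $h_{k/2}\le k/2-1$. This improves (14) by at least $m_*$ and removes the negative term in (15).

These cases prove part 1. In the remaining case, $m_*\le\xi$ shows that the right side of (15) is at least $-O(D^{-2})$. This is the lower bound in part 2.

**Step 5: The exceptional trees.** Three vertices pairwise at distance $D$ are the ends of three edge-disjoint paths of length $L=D/2$ from one vertex. Give them masses $1/2-\eta$, $1/2-\eta$ and $2\eta$, with $0<\eta\le1/D$. Summing over roots gives
$$2^DS(Q)=(1+2\eta)^{2L}(1-2\eta)^L\Big[1+2\sum_{i=1}^L\Big(\frac{1-2\eta}{1+2\eta}\Big)^i+\sum_{i=1}^L\Big(\frac{2\eta}{1-2\eta}\Big)^i\Big].$$
Expanding in $\eta$, the right side is $D+1-(D-2)\eta+O(D^3\eta^2)$. Taking $\eta=cD^{-2}$ for a sufficiently small absolute $c>0$ proves the upper bound in part 2. ∎

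**Discussion.** Part 1 needs some lower bound on $D$. Join paths of lengths $4,3,3$ at one vertex, and give their ends masses $0.4,0.3,0.3$. Then $D=7$, while $S(Q)\approx0.0608<8/2^7$.
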